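# Smoothness of the kernel function and the complexity of full-Newton step infeasible interior-point methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Cho introduced the $(1/t^2)$-bounded kernel functions, which need only be continuously differentiable. Their method for linear optimization restores proximity by classical centering steps. We ask what happens when every step is a full step in the kernel direction. The answer depends on the Hölder exponent $\alpha$ of $\psi'$ to the right of $1$. Assume that the start is nearly central and dominates an optimal solution, and let $L$ be the usual logarithmic accuracy factor. With variable updates, $\mathcal O(n^{1/(1+\alpha)}L)$ steps suffice, and $o(n)L$ steps suffice for every kernel in the class. For $\alpha<1$ we construct a kernel for which this exponent is optimal in infinitely many dimensions and for moderate $L$, among all update rules that keep the kernel gradient bounded. With a constant update, the order $1/n$ is valid for all kernels of exponent $\alpha$ if and only if $\alpha\ge 1/2$. For one continuously differentiable kernel, no constant update gives a polynomial method.

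*2020 Mathematics Subject Classification.* 90C51, 90C05.

*Key words and phrases.* Linear optimization, infeasible interior-point method, kernel function, Hölder continuity, lower bound.

## 1. Introduction

We study the linear optimization (LO) problem and its dual,

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge 0\},\tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ has rank $m$.

The convergence theory of infeasible interior-point methods (IIPMs) goes back to Kojima, Megiddo and Mizuno [5] and Mizuno [9]. In 2006, Roos [11] gave a full-Newton step IIPM with $\mathcal O(nL)$ iterations, where $L$ is defined in (2.2). In 2015 he removed its centering steps [12], and Kheirfam [4] later treated another smooth direction without centering. Liu, Sun and Tian [8] used a kernel function in the feasibility step. In 2024, Lee and Cho [6] covered all $(1/t^2)$-bounded kernels at once, and Lee and Yun [7] recently covered a class of algebraic transformations. Both unified analyses retain centering steps. All these full-step bounds are linear in $n$. The order $\sqrt nL$ is attained by the self-dual embedding of Ye, Todd and Mizuno [14], which works on a different problem.

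Unlike self-regular [10] and eligible [1] kernels, the kernels of [6] need no second derivative and may be arbitrarily flat to the right of $1$. This costs nothing in [6], because the logarithmic kernel does all the centering. It is therefore natural to ask: *can such a kernel drive the method by itself, and how smooth must it be?*

In this paper we answer this question. For the admissible starts of Section 2, which include the start of [6, 11], we obtain the following step counts. The constants depend on the kernel.

| $\psi'$ on $[1,2]$ | variable updates | constant update |
|---|---|---|
| Lipschitz | $\mathcal O(\sqrt nL)$ | $\mathcal O(nL)$ |
| $\alpha$-Hölder, $0<\alpha<1$ | $\mathcal O(n^{1/(1+\alpha)}L)$ | $\mathcal O(n^{\max\{1,1/(2\alpha)\}}L)$ |
| continuous | $o(n)L$ | not polynomial for some kernel |

Thus variable updates improve the order of the bound of [6] for every kernel in the class, without an embedding.

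We also construct kernels that give matching lower bounds in infinitely many dimensions. The exponent $1/(1+\alpha)$ cannot be lowered by any update rule that keeps $\|\psi'(v)\|$ bounded. This result uses a start within $n^{-2}$ of the center and allows $L$ up to a power of $n$. For $\alpha<1/2$, the exponent $1/(2\alpha)$ cannot be lowered either: every larger constant update makes an iterate leave the positive orthant on some problem. To our knowledge, this dependence on smoothness has not been observed before.

Flat kernels do not confine the iterates to a Euclidean neighborhood of the central path. Short steps outside such neighborhoods have been analyzed with potential functions, as in [2]. We instead bound each coordinate by its own history. Feasibility steps are counted by amortization against a bounded quantity, a principle used elsewhere for interior-point methods (see, e.g., [13]). This avoids the pointwise conjecture of [11] that Gu and Roos [3] disproved. The lower bound for variable updates adapts the standard counting of itineraries for expanding maps.

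Section 2 states the algorithms, and Section 3 defines the kernel classes. Section 4 contains two technical lemmas. Section 5 proves strict feasibility and counts the feasibility steps. Section 6 proves the upper and lower bounds, and Section 7 concludes.

We write $e$ for the all-one vector and $\|\cdot\|$ for the Euclidean norm. Products, quotients, inequalities and scalar functions of vectors are componentwise. Throughout, $\tau:=10^{-4}$. We have not optimized constants.

## 2. Infeasible interior-point method

For $x,s>0$ and $\mu>0$, put $v:=\sqrt{xs/\mu}$. A start $(x^0,y^0,s^0,\mu^0)$ with $x^0,s^0,\mu^0>0$ is *admissible* if

$$x^*\le x^0,\qquad s^*\le s^0,\qquad \|v^0-e\|\le\tau/4\tag{2.1}$$

for some optimal solution $(x^*,y^*,s^*)$ of (1.1). The usual start $\zeta(e,0,e)$, with $\mu^0=\zeta^2$ and $\|x^*+s^*\|_\infty\le\zeta$, is admissible. Let $r_b^0:=b-Ax^0$, $r_c^0:=c-A^Ty^0-s^0$, and

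$$L:=\max\Big\{1,\ \log\frac{\max\{(x^0)^Ts^0,\|r_b^0\|,\|r_c^0\|\}}{\epsilon}\Big\}.\tag{2.2}$$

The iterates satisfy $b-Ax=\nu r_b^0$ and $c-A^Ty-s=\nu r_c^0$, with $\nu=1$ initially. An iterate is an *$\epsilon$-solution* if $x^Ts$ and both residual norms are at most $\epsilon$.

Let $\psi$ be a kernel function. Write $g:=\psi'(v)$, $d_x:=v\Delta x/x$ and $d_s:=v\Delta s/s$. For $\theta,\eta\in[0,1)$, the *kernel step* $(\theta,\eta)$ solves

$$A\Delta x=\theta\nu r_b^0,\qquad A^T\Delta y+\Delta s=\theta\nu r_c^0,\qquad d_x+d_s=-g,\tag{2.3}$$

adds $(\Delta x,\Delta y,\Delta s)$ to the iterate, and sets $\nu^+=(1-\theta)\nu$ and $\mu^+=(1-\eta)\mu$.

Put $\bar x:=x^0-x^*\ge0$ and $\bar s:=s^0-s^*\ge0$. The first two equations of (2.3) say that

$$\Delta x+\theta\nu\bar x\in\ker A,\qquad \Delta s+\theta\nu\bar s\in\operatorname{im}A^T.\tag{2.4}$$

Let $P$ be the orthogonal projector onto the null space of $A\operatorname{diag}(x/v)$. Then

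$$d_x=-Pg+\theta q,\quad d_s=-(I-P)g-\theta q,\quad q:=\nu P\frac{v\bar s}{s}-\nu(I-P)\frac{v\bar x}{x}.\tag{2.5}$$

The vector $q$ is computed from (2.3) with $\theta=1$ and $g=0$, so no optimal solution is needed.

The vector $\tilde v:=\sqrt{x^+s^+/\mu}$ does not depend on $\eta$. Put $F(\eta):=\|\psi'(\tilde v/\sqrt{1-\eta})\|$, which is the next value of $\|g\|$. Given a cap $\hat\eta>0$, we use the following rule.

**Rule B.** If $F(0)\ge\tau/2$, take $\eta=0$. Otherwise, if $F(\hat\eta)\le\tau$, take $\eta=\hat\eta$. Otherwise take any $\eta\in(0,\hat\eta)$ with $\tau/2\le F(\eta)\le\tau$.

In the last case $\eta$ can be found by bisection, without solving another linear system.

**Algorithm 1** (variable updates)

```
input: ε > 0, a cap β > 0, an admissible start; ν = 1
while the iterate is not an ε-solution do
    ν' ← ν/2
    feasibility phase: while ν > ν' do
        take the kernel step (θ, 0) with θ = min{10τ/‖q‖, 1 − ν'/ν}
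    barrier phase: while μ > νμ⁰ do
        take the kernel step (0, η), with η given by Rule B
        for the cap min{β, 1 − νμ⁰/μ}
```

**Algorithm 2** (constant update). Fix $\theta\in(0,1)$. Repeat the kernel step $(\theta,\theta)$ until an $\epsilon$-solution is reached.

Algorithm 2 is the method of [6] with its centering loop deleted. Both algorithms maintain $\nu\mu^0\le\mu\le2\nu\mu^0$. Our bounds count all kernel steps, including those with $\theta=\eta=0$.

## 3. Classes of kernel functions

**Definition 3.1** ([6]). Let $\psi\in C^1(0,\infty)$ be strictly convex, with $\psi(1)=\psi'(1)=0$ and $\psi(t)\to\infty$ as $t\to0$ and as $t\to\infty$. It is *$(1/t^2)$-bounded* if $\varphi'(t):=t-\psi'(t)$ satisfies

$$1\le\varphi'(t)\le t^{-2}\ \ (t\le1),\qquad t^{-2}\le\varphi'(t)\le t\ \ (t>1),\qquad \inf_{t>0}t\varphi'(t)>0.3.$$

The derivative of $t-t^{-2}$ is at most $3$ on $[1,\infty)$ and at most $3.2$ on $[0.98,1]$. Hence

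$$0\le\psi'(1+h)\le3h\ \ (h\ge0),\qquad \ell\le-\psi'(1-\ell)\le3.2\,\ell\ \ (0\le\ell\le0.02).\tag{3.1}$$

**Definition 3.2.** For such a kernel, let

$$\omega(\delta):=\max\{\psi'(t')-\psi'(t):1\le t\le t'\le2,\ t'-t\le\delta\},\qquad\Gamma(\delta):=30\delta+\omega(\delta).$$

For $0\le\alpha\le1$, the class $\mathcal K_\alpha$ consists of the $(1/t^2)$-bounded kernels with $\omega(\delta)=\mathcal O(\delta^\alpha)$.

Thus $\mathcal K_0$ is the whole class of [6]. By uniform continuity, $\omega(\delta)\to0$ as $\delta\to0$. So each $\psi\in\mathcal K_0$ has a constant $\beta_\psi>0$ such that every $\beta\in(0,\beta_\psi]$ satisfies

$$\Gamma(\beta)\le\tau/100,\qquad 2\beta\le\psi'(1.05).\tag{3.2}$$

Even $\mathcal K_1$ contains very flat kernels, for example one with $\psi'(1+h)=h\exp(-1/h)$ for $h>0$. For this kernel, the set $\|g\|\le\tau$ contains points with $\|v-e\|=\sqrt n/\log n$ when $n$ is large.

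We now construct the kernels for the lower bounds. Fix $0\le\alpha<1$. Put $\alpha_j:=\alpha$ if $\alpha>0$, and $\alpha_j:=1/(j+2)$ if $\alpha=0$. Let

$$a_j:=2^{-j},\qquad\gamma_0:=\tfrac12,\qquad n_j:=\lceil\exp(1/\gamma_{j-1})\rceil,\qquad\gamma_j:=\exp(-n_j^2).$$

Then $\gamma_j\le\gamma_{j-1}/2$, so $\gamma_{j-1}\le a_j$. For $n\ge n_j$ we have

$$\log n\ge1/\gamma_{j-1}\ge2^j.\tag{3.3}$$

In particular, $n^{\alpha_j}$ exceeds any fixed power of $\log n$ once $j$ is large.

Define $\psi_\alpha$ by $\psi_\alpha(1)=0$, by $\psi_\alpha'(t)=t-1/t$ for $t\le1$, by $\psi'_\alpha(1+h)=h/2$ for $h\ge1$, and by

$$\psi_\alpha'(1+h)=\gamma_j+\min\Big\{(h-a_j)^{\alpha_j},\ \frac{(\gamma_{j-1}-\gamma_j)h}{a_{j-1}}\Big\}\qquad(a_j\le h\le a_{j-1},\ j\ge1).$$

**Lemma 3.3.** *We have $\psi_\alpha\in\mathcal K_\alpha$, and $t^2-t\psi_\alpha'(t)\ge1$ for all $t>0$. Moreover,*

$$\gamma_j<\psi'_\alpha(1+h)<\gamma_{j-1}/2\quad\Longrightarrow\quad\psi'_\alpha(1+h)=\gamma_j+(h-a_j)^{\alpha_j}.\tag{3.4}$$

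*Proof.* On $[a_j,a_{j-1}]$ the formula increases strictly from $\gamma_j$ to $\gamma_{j-1}\le a_j$. So $\psi_\alpha'$ is continuous and strictly increasing, and $0\le\psi_\alpha'(1+h)\le h$ for $h\ge0$. Thus $\varphi'(t)=1/t$ for $t\le1$ and $1\le\varphi'(t)\le t$ for $t\ge1$. This gives Definition 3.1 and $t\varphi'(t)\ge1$.

Let $\alpha>0$, $0\le h<h'\le1$ and $\delta=h'-h$. If $h\ge h'/2$, then $[h,h']$ lies in two adjacent intervals of the construction, and the increment on each is at most $\delta^\alpha$. Otherwise the whole increment is at most $h'\le2\delta$. Hence $\omega(\delta)\le2\delta^\alpha$.

Finally, $\gamma_j$ plus the second entry of the minimum is at least $\gamma_{j-1}/2$, which proves (3.4). ∎

## 4. Technical lemmas

The first lemma describes one coordinate $h=v_i-1$. It uses the fact, proved in Lemma 5.1, that the second-order error of a step can only decrease $v_i$.

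**Lemma 4.1.** *Let $\psi\in\mathcal K_0$, $h_0,\dots,h_K\in[-0.02,0.1]$ and $g_k=\psi'(1+h_k)$. Suppose that*

$$h_{k+1}=h_k-g_k/2-\xi_k+\lambda_k,\qquad\xi_k\ge0,\quad0\le\lambda_k\le\beta.$$

*Put $\ell_k:=\max\{-h_k,0\}$, $p_k:=\max\{g_k,0\}$, $\ell_{-1}:=2|h_0|$, and $M_k:=\max_{-1\le j<k}2\ell_j/(k-j)$. Then:*

1. *$\ell_{k+1}\le\ell_k/2+p_k/6+\xi_k$;*
2. *$|h_{k+1}|\le|h_k|-|g_k|/8+\xi_k+\lambda_k$;*
3. *$p_k\le\max\{\Gamma(\beta),M_k\}$;*
4. *if $0\le k_0\le k$ and $\lambda_i=0$ for $k_0\le i<k$, then $p_k\le\max\{p_{k_0},M_k\}$.*

*Proof.* By (3.1), $h_k-g_k/2$ lies in $[-\ell_k/2,\,0.6\ell_k]$ when $h_k\le0$, and is at least $-g_k/6$ when $h_k\ge0$. This gives (1). The numbers $g_k$ and $h_k$ have the same sign, and $|g_k|\le3.2|h_k|$. Hence $|h_k-g_k/2|\le|h_k|-|g_k|/8$, which gives (2).

For (3), we may assume $g_k>30\beta$. Let $j$ be the last index in $[0,k)$ with $g_j\le30\beta$, and let $j=-1$ if there is none. For $j<i<k$ we have $h_{i+1}\le h_i-g_i/2+\beta<h_i$. By convexity, $g_{j+1}\ge\dots\ge g_k$.

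If $j\ge0$ and $h_j\ge0$, then $h_{j+1}\le h_j+\beta$, so $g_k\le g_j+\omega(\beta)\le\Gamma(\beta)$. Otherwise $h_{j+1}\le0.6\ell_j+\beta$, and

$$g_k/3\le h_k\le0.6\ell_j+(k-j)\beta-(k-j-1)g_k/2.\tag{4.1}$$

Since $\beta<g_k/30$, this yields $0.3(k-j)g_k\le0.6\ell_j$. Thus $g_k\le M_k$.

For (4), assume $g_k>0$. If $g_i>0$ for all $k_0\le i<k$, then $g_k\le g_{k_0}$. Otherwise take the last $j\in[k_0,k)$ with $g_j\le0$. Then (4.1) holds with $\beta=0$, and again $g_k\le M_k$. ∎

The second lemma is a version of the standard bound on infeasible iterates [9, 11].

**Lemma 4.2.** *Let the start be admissible. If an iterate satisfies $x,s>0$, $0.98e\le v\le1.1e$ and $\nu\mu^0\le\mu\le2\nu\mu^0$, then*

$$\bar s^Tx+\bar x^Ts\le3.5\,n\mu^0,\qquad\|q\|\le4n.$$

*Proof.* The residual equations give

$$x-x^*-\nu\bar x\in\ker A,\qquad s-s^*-\nu\bar s\in\operatorname{im}A^T.\tag{4.2}$$

These two vectors are orthogonal. Also $x^*s^*=0$ and (2.1) give $(x^*+\nu\bar x)(s^*+\nu\bar s)\le\nu x^0s^0$. Therefore

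$$\nu(\bar s^Tx+\bar x^Ts)\le x^Ts+\nu(x^0)^Ts^0\le(2.42+1.01)\,\nu n\mu^0.$$

Using $v/s=x/(\mu v)$ and $v/x=s/(\mu v)$ in (2.5), we get $\|q\|\le\nu(\bar s^Tx+\bar x^Ts)/(0.98\mu)\le4n$. ∎

## 5. Feasibility step

By (2.5), we can write

$$d_x=-\frac g2+u,\qquad d_s=-\frac g2-u,\qquad u:=\frac12(I-2P)g+\theta q.\tag{5.1}$$

The matrix $I-2P$ is orthogonal, and $\tilde v^2=(v-g/2)^2-u^2$. The next lemma puts a step into the form required by Lemma 4.1.

**Lemma 5.1.** *Suppose that $x,s>0$, $0.98e\le v\le1.1e$, $\|g\|\le5\tau$, $\theta\|q\|\le10\tau$ and $\eta\le0.1$. Then $x^+,s^+>0$, and*

$$v^+=v-g/2-\xi+\lambda,\qquad\xi\ge0,\quad\|\xi\|_1\le\tau/50,\quad0\le\lambda\le\eta e.$$

*Proof.* We have $\|u\|\le12.5\tau$, so $v-g/2\pm u>0$. Hence $x^+,s^+>0$. The vector $\xi:=v-g/2-\tilde v$ satisfies $0\le\xi\le u^2/0.9$, so $\|\xi\|_1\le174\tau^2\le\tau/50$. Finally, $\lambda:=((1-\eta)^{-1/2}-1)\tilde v\le0.55\eta\tilde v\le\eta e$. ∎

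From now on the subscript $k$ counts kernel steps and $h_k:=v_k-e$. The vectors $\ell_k$, $p_k$, $M_k$ are defined coordinatewise as in Lemma 4.1. Note that

$$\|M_k\|^2\le4\sum_{j=-1}^{k-1}\frac{\|\ell_j\|^2}{(k-j)^2},\qquad4\sum_{i\ge1}i^{-2}<6.58.\tag{5.2}$$

**Lemma 5.2.** *Let $\psi\in\mathcal K_0$, let the start be admissible, and let $\beta$ satisfy (3.2). Run Algorithm 1, or run Algorithm 2 with $\theta=\beta$ under the additional conditions*

$$\theta\le2\tau/n,\qquad\sqrt n\,\Gamma(\theta)\le\tau.\tag{5.3}$$

*Then all iterates are positive, every step satisfies the hypotheses of Lemma 5.1, and*

$$v_k\le1.1e,\qquad\|\ell_k\|\le\tau,\qquad\|p_k\|\le2.8\tau.\tag{5.4}$$

*Proof.* By (2.1) and (3.1), (5.4) holds for $k=0$, with $\|p_0\|\le\tau$ and $\|\ell_{-1}\|\le\tau/2$. Suppose it holds up to $k$. Then $\|g_k\|^2\le(3.2^2+2.8^2)\tau^2<25\tau^2$. The bound $\theta\|q\|\le10\tau$ holds by definition in Algorithm 1 and by Lemma 4.2 in Algorithm 2. So Lemma 5.1 applies to step $k$.

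The proof of Lemma 4.1(1) uses only the range of $h_k$, so

$$\|\ell_{k+1}\|\le(1/2+2.8/6+1/50)\tau<\tau.$$

A coordinate of $h_k$ that is at least $0.05$ does not increase, by (3.2). Any other coordinate is at most $0.05+\beta$ after the step. Hence $v_{k+1}\le1.1e$, and Lemma 4.1 applies up to index $k+1$. By (5.2), $\|M_{k+1}\|^2\le6.58\tau^2$.

For Algorithm 2, Lemma 4.1(3) and (5.3) give $\|p_{k+1}\|^2\le\tau^2+6.58\tau^2<(2.8\tau)^2$.

For Algorithm 1, let $k_0\le k+1$ be the last index with $\eta_{k_0-1}>0$, and let $k_0=0$ if there is none. Then $\|p_{k_0}\|\le\tau$, by Rule B or by the initial bound. Lemma 4.1(4) now gives the same estimate for $\|p_{k+1}\|$. ∎

Lemma 4.2 allows $\|q\|$ to be of order $n$. The next lemma shows that it is $\mathcal O(\sqrt n)$ on average.

**Lemma 5.3.** *Under the assumptions of Lemma 5.2, each feasibility phase of Algorithm 1 has at most $1+\sqrt n/\tau$ steps.*

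*Proof.* Put $G:=\bar s^Tx+\bar x^Ts-\nu\bar x^T\bar s$. By Lemma 4.2, $G$ stays in $[-1.01n\mu^0,\,3.5n\mu^0]$. The orthogonality in (2.4), together with (5.1), gives

$$\theta\nu(G^+-G)=-\Delta x^T\Delta s=\mu\big(\|u\|^2-\|g\|^2/4\big).$$

A step that does not end the phase has $\theta\|q\|=10\tau$. Since $\|g\|\le5\tau$, it has $\|u\|\ge7.5\tau$, and so $G^+-G\ge50\tau^2\mu^0/\theta$.

If the phase begins with $N$ such steps, then $\sum1/\theta_k\le n/(10\tau^2)$ and $\sum\theta_k\le\log2$. The Cauchy–Schwarz inequality gives $N^2\le n/\tau^2$. ∎

## 6. The complexity analysis

We first bound the number of steps with variable updates.

**Theorem 6.1.** *Let $\psi$ be $(1/t^2)$-bounded, let the start be admissible, and let $\beta$ satisfy (3.2). Then Algorithm 1 finds an $\epsilon$-solution in*

$$\mathcal O\big((\beta^{-1}+n\Gamma(\beta))L\big)$$

*kernel steps, with an absolute implied constant. In particular, for fixed $\psi$:*

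1. *if $\psi\in\mathcal K_\alpha$ with $0<\alpha\le1$, then $\beta=\min\{\beta_\psi,n^{-1/(1+\alpha)}\}$ gives $\mathcal O(n^{1/(1+\alpha)}L)$ steps;*
2. *in every case, $\beta=\min\{\beta_\psi,n^{-1/2}\}$ gives $o(n)L$ steps.*

*Proof.* Write $\Gamma=\Gamma(\beta)$. After $J$ outer iterations, $\nu=2^{-J}$ and $x^Ts\le2^{1-J}(x^0)^Ts^0$. So there are $\mathcal O(L)$ outer iterations, and $\sum\eta_k=\mathcal O(L)$.

Consider the first $K$ steps, for any finite $K$. Call a barrier step *short* if $\eta$ is below its cap. Let $K'$ be the number of short steps and $K''=K-K'$. Every other barrier step has $\eta=\beta$ or ends a phase. With Lemma 5.3, this gives

$$K''=\mathcal O((\sqrt n+\beta^{-1})L).\tag{6.1}$$

By Rule B, a short step $k$ has $\|g_{k+1}\|\ge\tau/2$. It therefore suffices to bound $\sum\|g_k\|^2$. Put

$$U^2:=\sum_{k=-1}^K\|\ell_k\|^2,\qquad W^2:=\sum_{k=0}^K\|p_k\|^2,\qquad S:=\sum_{k=0}^K\|g_k\|_1.$$

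Lemma 4.1(3) gives $p_k^2\le\Gamma p_k+M_k^2$. By (5.2),

$$W^2\le\Gamma S+6.58U^2.$$

The vectors $\ell_k$ and $p_k$ have disjoint supports. So Lemma 4.1(1) and the triangle inequality give

$$U\le\tau+\sqrt{\frac{U^2}4+\frac{W^2}{36}}+\frac{\tau\sqrt K}{50}\le\tau+\frac23U+\frac16\sqrt{\Gamma S}+\frac{\tau\sqrt K}{50}.$$

Hence $U\le3\tau+\frac12\sqrt{\Gamma S}+0.06\tau\sqrt K$. Since $\sum_{k=0}^K\|g_k\|^2\le3.2^2U^2+W^2\le16.82U^2+\Gamma S$, we obtain

$$\frac\tau2\sqrt{K'}\le4.11U+\sqrt{\Gamma S}\le13\tau+3.1\sqrt{\Gamma S}+\frac\tau4\sqrt K.\tag{6.2}$$

Summing Lemma 4.1(2) and using $\|g_K\|_1\le8\|h_K\|_1$ gives

$$S\le8\Big(\|h_0\|_1+\frac{K\tau}{50}+n\sum\eta_k\Big)=0.16K\tau+\mathcal O(nL).$$

As $\Gamma\le\tau/100$, it follows that $3.1\sqrt{\Gamma S}\le\frac\tau8\sqrt K+\mathcal O(\sqrt{n\Gamma L})$. Then (6.2) yields

$$\sqrt K\le\sqrt{K'}+\sqrt{K''}\le\tfrac34\sqrt K+\mathcal O\big(1+\sqrt{n\Gamma L}\big)+\sqrt{K''}.$$

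Together with (6.1) and $\sqrt n\le\beta^{-1}+n\Gamma$, this proves the bound on $K$, and hence termination. Statements (1) and (2) follow from $\Gamma(\beta)=\mathcal O(\beta^\alpha)$ and $\Gamma(\beta)\to0$, respectively. ∎

For a constant update, Lemma 5.2 gives the following.

**Theorem 6.2.** *Let $\psi\in\mathcal K_\alpha$ with $0<\alpha\le1$. There is $C_\psi>0$ such that Algorithm 2 with $\theta=C_\psi n^{-\max\{1,1/(2\alpha)\}}$ finds an $\epsilon$-solution from every admissible start in $\mathcal O(L/\theta)$ steps.*

*Proof.* For small $C_\psi$, conditions (3.2) and (5.3) hold for all $n$. By Lemma 5.2 the iterates are positive and $x^Ts\le1.21n\mu$. Each step multiplies $\mu$ and $\nu$ by $1-\theta$. ∎

We turn to the lower bounds. The first one allows arbitrary real updates, chosen with full knowledge of the problem.

**Theorem 6.3.** *Let $0\le\alpha<1$ and $\psi=\psi_\alpha$. Let $j$ be sufficiently large, $n=n_j$, $\sigma=\alpha_j$, $3\le T\le n^{\sigma/4}$ and $R\ge1$. There is an LO problem with $n$ variables, and a feasible admissible start with $\|v^0-e\|_\infty\le n^{-2}$, with the following property. Any $K$ kernel steps that satisfy $\|g_k\|\le R$ for $k<K$ and reach $x^Ts\le\exp(-T)(x^0)^Ts^0$ have*

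$$K>\frac{\sigma}{100R^2}\,n^{1/(1+\sigma)}\,T.$$

For $\epsilon=\exp(-T)(x^0)^Ts^0$ we have $L=T$, and Algorithm 1 satisfies the hypothesis with $R=1$. So the bound matches Theorem 6.1(1) for $0<\alpha<1$. For $\alpha=0$ it is $n^{1-o(1)}L$.

*Proof.* Put

$$\kappa=\frac\sigma{100},\quad\rho=n^{-\sigma/(1+\sigma)},\quad\Lambda=\rho^{1-1/\sigma}=n\rho^2,\quad N=\Big\lfloor\frac{\kappa n\rho T}{R^2}\Big\rfloor,\quad r=\Big\lceil\frac T\rho\Big\rceil.$$

Then $\rho T\le n^{-\sigma/4}$, $N\le n^{1-\sigma/4}$ and $n^{\sigma/2}\le r\le n$. We may assume $N\ge1$. We use (3.3) for estimates that require large $j$.

Take $A=I$, $b=x^0=e$, $y^0=0$, $\mu^0=1$ and $c=s^0$. Choose the numbers $\log s_i^0$ independently and uniformly from $[0,n^{-2}]$. The start is feasible, and it is admissible with $x^*=e$ and $s^*=0$.

Every step keeps $x=e$ and replaces $s$ by $s(e-g/v)$. Hence each coordinate $z=\log v^2$ obeys

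$$z_{k+1}=f(z_k)+t_k,\qquad f(z):=\log\big(v^2-v\psi'(v)\big),\qquad t_k:=-\log(1-\eta_k)\ge0.$$

By Lemma 3.3, $0\le f(z)\le z$ for $z\ge0$, so $z_k\ge0$ throughout. Call a run *fast* if it satisfies the two conditions of the theorem with $K\le N$. We show that, with positive probability, there is no fast run.

*Step 1: efficient coordinates.* In a fast run, Markov's inequality gives at least $n/2$ coordinates whose final $s_i$ is at most $3\exp(-T)s_i^0$. It also gives at least $3n/4$ coordinates with

$$\sum_{k<K}g_k^2\le4\kappa\rho T,\tag{6.3}$$

where the coordinate index is suppressed. At least $n/4$ coordinates have both properties. Call them *efficient*.

For an efficient coordinate and $k<K$, we have $0\le g_k\le n^{-\sigma/8}<\gamma_{j-1}/2$. Thus $1\le v_k\le2$ and

$$0\le z_k-f(z_k)=-\log(1-g_k/v_k)\le2g_k.\tag{6.4}$$

It follows that $\sum g_k\ge(T-\log3)/2\ge T/4$.

Call a time $k$ *active* if $g_k>\gamma_j$. The active times contribute at least $T/4-N\gamma_j\ge T/5$ to this sum. By (6.3) and the Cauchy–Schwarz inequality, their number is at least $T/(100\kappa\rho)\ge T/\rho$, hence at least $r$.

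The set of the first $r$ active times is the *itinerary* of the coordinate. The number of possible itineraries is at most

$$\binom Nr\le(3N/r)^r\le(3\kappa\Lambda)^r.$$

*Step 2: the itinerary nearly determines the initial value.* At values of $v$ with $\gamma_j<g\le n^{-\sigma/8}$, (3.4) gives $\psi''(v)\ge\sigma g^{1-1/\sigma}\ge4$. Therefore

$$f'(z)=1-\frac{v\psi''(v)-g}{2(v-g)}\le1-\frac{\psi''(v)}2\le-\frac\sigma4g^{1-1/\sigma}\le-1.\tag{6.5}$$

Put $D:=(\sigma\Lambda/4)^{-r}$, so that $n^{-r}\le D\le1$. In a fast run, an efficient coordinate shows that $t_k\le z_{k+1}<2$ for $k\le K-2$. Pad these values with zeros to obtain a *control vector* in $[0,2]^N$. Cover $[0,2]^N$ by at most $(3N/D)^N$ cubes of side $D/N$.

Consider two efficient coordinates $z,z'$ with the same itinerary $\mathcal I$. They may belong to different starts and different fast runs, provided the two control vectors lie in the same cube. For $k\in\mathcal I$, put

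$$\hat g_k=\max\{g_k,g_k'\},\qquad\Lambda_k=\tfrac\sigma4\hat g_k^{1-1/\sigma}\ge1.$$

By (6.3), $\sum_{\mathcal I}\hat g_k^2\le8\kappa\rho T\le r\rho^2$. The arithmetic–geometric mean inequality gives $\prod_{\mathcal I}\hat g_k\le\rho^r$, and so $\prod_{\mathcal I}\Lambda_k\ge1/D$.

Let $\delta_k=|z_k-z_k'|$ and $k^*=\max\mathcal I$. Both values of $f$ at time $k^*$ lie in $[0,2]$, so (6.5) gives $\delta_{k^*}\le2/\Lambda_{k^*}$. For $k<k^*$, (6.5) and (6.4) give

$$\delta_k\le\frac{\delta_{k+1}+D/N}{\Lambda_k}\quad(k\in\mathcal I),\qquad\delta_k\le\delta_{k+1}+\frac DN+2\gamma_j\quad(k\notin\mathcal I).$$

Hence $\delta_0\le3D+2N\gamma_j\le4D$, because $\gamma_j=\exp(-n^2)$ and $D\ge n^{-n}$.

*Step 3: the union bound.* Fix a cube. By Step 2, all possible initial values of efficient coordinates lie in a deterministic union of intervals of total length at most

$$4D(3\kappa\Lambda)^r=4(0.12)^r.$$

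A given $\log s_i^0$ falls in this set with probability at most $4n^2(0.12)^r\le\exp(-r)$. So the probability that at least $n/4$ of them do is at most $2^n\exp(-rn/4)$.

Since $\log(3N/D)\le2r\log n$, a fast run exists with probability at most

$$\exp\big(2Nr\log n+n-rn/4\big).$$

This is less than $1$ for large $j$, because $N\log n=o(n)$ and $r\to\infty$. ∎

For constant updates we need no assumption on $\|g\|$, because the method itself breaks down.

**Theorem 6.4.** *Let $0\le\alpha<1/2$, $\psi=\psi_\alpha$ and $\epsilon\le1$. Let $j$ be sufficiently large and $n_j\le n\le2n_j$. For every $\theta$ with*

$$8\,(7/\sqrt n)^{1/\alpha_j}\le\theta<1,\tag{6.6}$$

*there is an LO problem with $n$ variables and an admissible start from which Algorithm 2 leaves the positive orthant.*

*Proof.* Write $\sigma=\alpha_j$. For $2\le n'\le n$ and $\phi\in[0,\pi/2]$, take $c=0$ and the constraints

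$$x_1\cos\phi+(x_2+\dots+x_{n'})\sin\phi=0,\qquad x_i=0\quad(i>n').$$

Then $(x^*,y^*,s^*)=0$ is optimal. Start from $x^0=e$, $y^0=0$, $\mu^0=1$, with $s_i^0=\exp(z_0)$ for $i\le n'$ and $s_i^0=1$ otherwise. The number $z_0\ge0$ is chosen below.

System (2.3) splits into blocks, and we restrict all vectors to the first $n'$ coordinates. By (4.2) and (2.5), $q=(2P-I)v$. Coordinates $2,\dots,n'$ remain equal, so

$$I-P=ww^T,\qquad w=\Big(\cos\chi,\frac{\sin\chi}{\sqrt{n'-1}},\dots,\frac{\sin\chi}{\sqrt{n'-1}}\Big),\qquad\chi\in[0,\pi/2].$$

If the first $k$ steps preserve positivity for every $\phi$, then the angle $\chi$ at iterate $k$ is continuous in $\phi$. It equals $\phi$ at both endpoints, so it equals $\pi/4$ for some $\phi$.

If $\theta>2/\sqrt n$, take $n'=n$, $z_0=0$, and $\chi=\pi/4$ at the start. Then $g=0$ and $(d_x)_1=-\theta\sqrt{n-1}<-1$, so the first step fails.

Now let $\theta\le2/\sqrt n$. Put

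$$n'=\min\{n,\lfloor1/(2\theta)\rfloor\}\ge\sqrt n/5,\qquad t=-\log(1-\theta),\qquad Z=2\log(1+a_j).$$

Choose $z_0\in[0,t]$ and an integer $K\ge1$ with

$$(K-1)t<Z-z_0\le(K-\tfrac12)t.\tag{6.7}$$

The start is admissible for large $j$, since $\|v^0-e\|\le\sqrt{n'}\,t\le\sqrt{2\theta}$. We may assume that the first $K$ steps preserve positivity for every $\phi$, since otherwise we are done.

With $z_{k,i}=\log v_{k,i}^2$, we claim that for $k\le K$,

$$0\le z_{k,i}\le z_0+kt\quad(i\le n'),\qquad z_{k,i}\ge z_0+k(t-2\theta^2)\quad(2\le i\le n').\tag{6.8}$$

Suppose this holds for some $k<K$. Then $e\le v\le(1+a_j)e$ by (6.7), so $0\le g\le\gamma_je$, where $\gamma_j\le\theta^2/10$. By (5.1), $\|u\|\le1.1\sqrt{n'}\theta$. Thus the components of $u$ satisfy $u_1^2\le0.61\theta$ and, by symmetry, $u_i^2\le1.3\theta^2$ for $i\ge2$. Since

$$v_i^2(1-\gamma_j-u_i^2)\le\tilde v_i^2\le v_i^2,$$

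each $z_{k,i}$ increases by an amount in $[0,t]$, and by at least $t-2\theta^2$ if $i\ge2$. This proves (6.8). During these steps $\mu>1/2$ and $x^Ts>1$, so the algorithm does not stop.

For large $j$ we have $2K\theta^2\le2(Z+t)t\le t/4$. So (6.7) and (6.8) give $z_{K,i}\ge Z+t/4$ for $i\ge2$, and hence $v_{K,i}\ge1+a_j+\theta/8$. By (3.4),

$$g_{K,i}\ge\min\{(\theta/8)^\sigma,\gamma_{j-1}/2\}\ge7/\sqrt{n'}\qquad(2\le i\le n').$$

For the second entry of the minimum, the last inequality follows from (3.3). For the first entry it is (6.6) when $n'=n$. When $n'<n$, it follows from $\theta\ge1/(4n')$, because $\sigma$ is bounded away from $1/2$.

Choose $\phi$ so that $\chi=\pi/4$ at iterate $K$. Since $g_{K,1}\ge0$,

$$\big((I-P)g_K\big)_1\ge\tfrac12\sqrt{n'-1}\cdot7/\sqrt{n'}>3.$$

On the other hand, $v_{K,1}\le1.1$ and $\theta\|q\|=\theta\|v_K\|\le1$. By (2.5), $v_{K,1}+(d_s)_1<0$, so the next step makes $s_1$ negative. ∎

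**Corollary 6.5.** *For Algorithm 2, the following hold.*

1. *Every $\psi\in\mathcal K_\alpha$ admits an update $\theta=C_\psi/n$ valid for all problems and admissible starts if and only if $\alpha\ge1/2$.*
2. *For $\psi_\alpha$ with $0<\alpha<1/2$ and $n=n_j$, any constant update valid for all problems and admissible starts needs $\Omega(n^{1/(2\alpha)})$ steps to halve the residuals. For $\psi_0$ this number is not polynomially bounded.*
3. *For $\psi_\alpha$ with $0\le\alpha<1/2$ and each $C\in(0,1/2]$, the update $\theta=C/n$ fails on some problem, in infinitely many dimensions, from the usual start $(e,0,e)$. This includes the value $\theta=1/(16n)$ of [6].*

*Proof.* Parts (1) and (2) follow from Theorems 6.2 and 6.4, since each step multiplies the residuals by $1-\theta$.

For (3), condition (6.7) holds with $z_0=0$ whenever the fractional part of $Z/t$ lies in $(0,1/2]$. As $n$ runs from $n_j$ to $2n_j$, the ratio $Z/t$ grows by increments $(1+o(1))Z/C<1/2$. Its total increase tends to infinity, by (3.3). So for every large $j$, some $n$ in this range has the required fractional part. ∎

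## 7. Conclusion

Every $(1/t^2)$-bounded kernel can drive a full-step IIPM without classical centering. With variable updates, the resulting bound from an admissible start is $o(n)L$. Flatness at $t=1$ affects only the constants, while the Hölder regularity of $\psi'$ to the right of $1$ governs the exponents. For a constant update of order $1/n$, the threshold is exactly $\alpha=1/2$.

Theorem 6.3 assumes a bounded kernel gradient and uses a slightly perturbed start. We do not know whether its conclusion persists from an exactly centered start. Another open question is the semidefinite case, where the coordinate histories of Lemma 4.1 have no evident substitute.
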